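# The Exact Truncation Threshold for Fisher Consistency of Multicategory Losses

Claude

*Autonomous unpublished manuscript*

Truncating a classification loss limits the influence of outliers, and it can also repair Fisher inconsistency. Wu and Liu showed how much truncation suffices for losses that depend only on the smallest functional margin. We determine how much is necessary and sufficient for every multicategory loss that treats the classes symmetrically and respects the order of the scores. No convexity, continuity, or differentiability is assumed. The truncated loss is consistent if and only if the truncation level is at most a threshold, which we express through the minimal conditional risk of the untruncated loss. The threshold has a closed form for a broad class of convex losses. For the Weston–Watkins hinge loss it equals 4 for any number of classes $k\ge3$, whereas the Crammer–Singer threshold $k/(k-1)$ tends to 1. We also show that excess risk bounds survive truncation, and we give linear bounds with optimal constants.

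KEY WORDS: Classification calibration; Excess risk; Fisher consistency; Multicategory support vector machine; Robustness; Truncation.

## 1. INTRODUCTION

Most large-margin classifiers minimize an unbounded loss, so a few mislabeled observations can move the fitted boundary a long way. With $k\ge3$ classes there is a second difficulty. Several standard losses, including those of Weston and Watkins (1999) and Crammer and Singer (2001), do not target the Bayes rule (Zhang 2004; Liu 2007; Tewari and Bartlett 2007).

Wu and Liu (2007a) found that truncation addresses both difficulties. They applied $\min(\ell(\cdot),\ell(s))$ to the smallest functional margin, where $\ell$ is nonincreasing, $\ell'(0)<0$, and $s\le0$. Their Theorem 1 says that this loss is Fisher-consistent if

$$\sup_{u\ge -s}\frac{\ell(0)-\ell(u)}{\ell(s)-\ell(0)}\ge k-1,\tag{1}$$

and that (1) is necessary when $\ell$ is convex. For the hinge loss, (1) reads $s\ge-1/(k-1)$. Three questions remain:

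- What happens when any other multicategory loss is truncated? Can truncation destroy consistency?
- As $k$ grows, (1) forces $s$ to 0, so near misses and gross errors are penalized almost equally. Is this unavoidable when an inconsistent loss is repaired?
- How well does the excess truncated risk control the excess misclassification error?

Other work on truncation has treated particular losses. Liu (2007) and Wu and Liu (2007b) truncated further multicategory hinge losses, and Zhang, Pham, Fu, and Liu (2018) obtained consistent angle-based versions. The case $s=0$ is essentially $\psi$-learning (Liu and Shen 2006), for which Awasthi, Mao, Mohri, and Zhong (2022) proved linear excess risk bounds. Wang (2020) gave sufficient conditions for concave transformations of binary losses. The sufficient conditions of Wang and Scott (2023, 2024) cover large multicategory families, but they require smoothness and strict monotonicity, which truncation removes.

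In this article we answer the three questions for all symmetric, order-preserving losses. We prove that the consistent truncation levels always form an interval starting at 0, that this interval contains its right endpoint, and that the endpoint is given by one formula. Condition (1) is a special case. We evaluate the formula for a family that runs from the Crammer–Singer loss to the Weston–Watkins loss, and find that using the two smallest margins already prevents the collapse for large $k$. To our knowledge, neither the general characterization nor these further thresholds were known.

Section 2 gives the setting, the main theorem, and the explicit thresholds. Section 3 contains the excess risk bounds, and Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2. METHODOLOGY

Let $(\mathbf X,Y)$ be a random pair with $Y\in\{1,\dots,k\}$ and $k\ge3$, and let $p_j(\mathbf x)=P(Y=j\mid\mathbf X=\mathbf x)$. A classifier computes a score vector $\mathbf f(\mathbf x)\in\mathcal F$ and predicts a class with the largest score. Here $\mathcal F$ is either $\Re^k$ or the hyperplane $\sum_jf_j=0$.

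### 2.1 Multicategory Losses

A loss is a Borel map $\mathbf L=(L_1,\dots,L_k):\mathcal F\to[0,\infty)^k$, where $L_y(\mathbf f)$ is charged when the label is $y$. We assume the following throughout.

- **(C1)** Permuting the coordinates of $\mathbf f$ permutes those of $\mathbf L(\mathbf f)$ in the same way.
- **(C2)** If $f_i\ge f_j$, then $L_i(\mathbf f)\le L_j(\mathbf f)$.
- **(C3)** $\inf_{\mathbf f}L_1(\mathbf f)=0$.

The first two conditions are those of Wang and Scott (2023). The third is a normalization, achieved by subtracting a constant.

Write $\mathbf g(\mathbf f,y)=(f_y-f_j)_{j\ne y}$ for the margin vector. The conditions hold for $L_y=\Phi(\mathbf g(\mathbf f,y))$ whenever $\Phi$ is symmetric, is nonincreasing in each argument, and has infimum 0. They also hold for the one-versus-rest hinge loss and for the loss of Lee, Lin, and Wahba (2004).

For $\mathbf p\in[0,\infty)^k$, not necessarily normalized, the minimal conditional risk is

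$$V(\mathbf p)=\inf_{\mathbf f}\ \mathbf p\cdot\mathbf L(\mathbf f).$$

This is the generalized entropy of the loss (Duchi, Khosravi, and Ruan 2018). Because the infimum need not be attained, we use the strong form of Fisher consistency due to Zhang (2004). The loss is *calibrated* if, for every probability vector $\mathbf p$ and every $j$ with $p_j<\max_ip_i$,

$$\inf\{\mathbf p\cdot\mathbf L(\mathbf f):f_j=\max_if_i\}>V(\mathbf p).\tag{2}$$

In particular, every minimizer of the conditional risk then predicts a most probable class.

### 2.2 The Truncation Threshold

For $0<\tau\le\infty$, the loss truncated at level $\tau$ is $L^\tau_y=\min(L_y,\tau)$. We denote its minimal conditional risk by $V_\tau$. The loss of Wu and Liu has $L_y=\ell(\min\mathbf g(\mathbf f,y))$ and $\tau=\ell(s)$.

Let $\bar{\mathbf p}$ be $\mathbf p$ with its first two coordinates replaced by their average, and let $\mathbf p^{[m]}=(p_1,\dots,p_m,0,\dots,0)$. Define

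$$\mathcal B=\{\mathbf p:\ p_1>p_2\ge\cdots\ge p_k\ge0,\ \ p_2>0,\ \ V(\mathbf p)=V(\bar{\mathbf p})\}.$$

At these vectors the loss gains nothing from the lead of class 1 over class 2. For nonincreasing $\mathbf p$ with $p_2>0$, put

$$\theta(\mathbf p)=\max_{1\le m<k:\ p_{m+1}>0}\ \frac{V(\mathbf p)-V(\mathbf p^{[m]})}{p_{m+1}+\cdots+p_k}.$$

This is the largest reduction in risk, per unit of probability, available from discarding the least probable classes. The *truncation threshold* is

$$\tau^*=\inf_{\mathbf p\in\mathcal B}\theta(\mathbf p),\qquad\text{with }\inf\emptyset=\infty.\tag{3}$$

### 2.3 Theoretical Properties

Our main result shows that (3) separates the consistent levels from the inconsistent ones.

**Theorem 1.** *Assume (C1)–(C3), and let $0<\tau\le\infty$. Then $\mathbf L^\tau$ is calibrated if and only if $\tau\le\tau^*$. For $\tau>\tau^*$, calibration fails at a distribution with a unique most probable class. If the truncated conditional risks attain their infima, it fails at an exact minimizer.*

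Thus truncation never destroys calibration, and lowering a level that works gives another level that works. The threshold itself always works. Also, two losses with the same function $V$ have the same threshold, however different their forms.

We first apply the theorem to losses of the smallest margin.

**Corollary 1.** *Let $L_y=\ell(\min\mathbf g(\mathbf f,y))$, where $\ell$ is any nonincreasing function with infimum 0. If*

$$\inf_{u\ge0}\{q\ell(u)+(1-q)\ell(-u)\}<\ell(0)\quad\text{for all }q\in(1/k,1),\tag{4}$$

*then $\tau^*=\infty$. Otherwise $\tau^*=k\ell(0)/(k-1)$, and for each $\tau>\tau^*$ the vector $\mathbf f=\mathbf 0$ minimizes the truncated risk at some $\mathbf p$ with a unique largest coordinate. Condition (4) fails for every convex $\ell$.*

When $\inf\ell=0$, condition (1) is the same as $\ell(s)\le k\ell(0)/(k-1)$. So Corollary 1 contains both halves of the theorem of Wu and Liu. (If $\ell$ is unbounded below, the truncated risk has no finite infimum.) The corollary also shows that (1) is necessary whenever the untruncated loss is not already calibrated, as with the nonconvex sigmoid loss $1/(1+e^u)$. The exception does occur: the unbounded function $\ell(u)=\max\{\min((1-u)_+,k/(k-1)),-u\}$ satisfies (4), as $u=1$ shows.

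For convex functions of the whole margin vector, (3) often reduces to a finite minimum. Let $\mathbf 1_m$ consist of $m$ ones followed by zeros, and set

$$a_m=V(\mathbf 1_m)\quad(1\le m\le k),\qquad b_m=\max\Big\{\frac{a_m}{m-1},\ \frac{a_m-a_2}{m-2}\Big\}\quad(3\le m\le k).$$

Note that $a_1=0$. As in Wang and Scott (2024), the $m$-class version of $\Phi$ is $\Phi_m(\mathbf u)=\lim_{t\to\infty}\Phi(\mathbf u,t,\dots,t)$ for $\mathbf u\in\Re^{m-1}$.

**Theorem 2.** *Let $L_y=\Phi(\mathbf g(\mathbf f,y))$, where $\Phi$ is convex, symmetric, and nonincreasing in each argument, with infimum 0. Suppose that $\Phi_2'(0)<0$ exists. Then $a_m=m\Phi_m(\mathbf 0)$ for $m\ge2$, and*

$$\tau^*\ge\min_{3\le m\le k}b_m.$$

*Equality holds if $\Phi_m$ is not differentiable at $\mathbf 0$ for some $m$ attaining the minimum.*

An important case is the ordered weighted family of Usunier, Buffoni, and Gallinari (2009). Let $g_{(1)}\le\cdots\le g_{(k-1)}$ be the ordered margins, let $1=w_1\ge\cdots\ge w_{k-1}\ge0$, and write $W_m=w_1+\cdots+w_m$.

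**Corollary 2.** *Let $L_y=\sum_{r=1}^{k-1}w_r\ell(g_{(r)})$, where $\ell$ is convex and nonincreasing, $\inf\ell=0$, $\ell(0)=1$, and $\ell'(0)<0$ exists. If $\ell$ is the hinge loss, or if $w_2<1$, then*

$$\tau^*=\min_{3\le m\le k}\max\Big\{\frac{mW_{m-1}}{m-1},\ \frac{mW_{m-1}-2}{m-2}\Big\}.$$

Table 1 lists some thresholds. In its first three rows, a point with margin $u$ against a single nearby competitor has loss $(1-u)_+$. The level $\tau=2$ therefore corresponds to $s=-1$, the choice that Wu and Liu recommend for binary problems. This level is inconsistent for every $k\ge3$ in the first row. It is consistent for every $k$ in the second and third rows.

*Table 1. Truncation thresholds of multicategory hinge losses*

| Loss | $L_y(\mathbf f)$ | $\tau^*$ |
|---|---|---|
| Crammer–Singer | $(1-g_{(1)})_+$ | $k/(k-1)$ |
| Two smallest margins | $(1-g_{(1)})_++(1-g_{(2)})_+$ | $2(k-1)/(k-2)$ |
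| Weston–Watkins | $\sum_{j\ne y}(1-f_y+f_j)_+$ | $4$ |
| One-versus-rest, on $\Re^k$ | $(1-f_y)_++\sum_{j\ne y}(1+f_j)_+$ | $2k/(k-1)$ |

Calibration is preserved by smooth versions of truncation as well.

**Proposition 1.** *Let $\rho:[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing, and nonconstant, with $\rho(0)=0$. If $\mathbf L$ is calibrated, then so is $(\rho(L_1),\dots,\rho(L_k))$.*

Together with Theorem 1, this shows that an inconsistent loss is repaired by any such $\rho$ that is constant on $[\tau^*,\infty)$.

## 3. EXCESS RISK BOUNDS

We now turn to inequalities of the type studied by Bartlett, Jordan, and McAuliffe (2006). Let $\mathcal E(\mathbf f)$ be the misclassification error of $\mathbf f$ minus the Bayes error, and let

$$\mathcal E_\tau(\mathbf f)=E\big[\mathbf p(\mathbf X)\cdot\mathbf L^\tau(\mathbf f(\mathbf X))-V_\tau(\mathbf p(\mathbf X))\big]$$

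be the excess truncated risk. An inequality holds *universally* if it holds for all distributions, all measurable $\mathbf f$, and all measurable rules for breaking ties. A second critical level now appears:

$$\tau_1=\min_{2\le m\le k}\frac{a_m}{m-1}.$$

**Theorem 3.** *Assume (C1)–(C3).*

*a. Let $\psi:[0,1]\to[0,\infty)$ be convex, with $\psi(0)=0<\psi(1)$. If $\psi(\mathcal E)\le\mathcal E_\tau$ holds universally for some $\tau\le\infty$, then so does*

$$\min\{1,\sigma/\psi(1)\}\,\psi(\mathcal E)\le\mathcal E_\sigma\qquad\text{for every }0<\sigma<\tau.$$

*b. If $0<\tau\le\tau_1$, then $c(\tau)\,\mathcal E\le\mathcal E_\tau$ holds universally, where*

$$c(\tau)=\tau-\max_{1\le m\le k}(m-1)\Big(\tau-\frac{a_m}{m}\Big)\ \ge\ \frac\tau k.$$

*In particular, $\tau^*\ge\tau_1$. If each $L_y$ is convex, then $c(\tau)$ is the largest possible constant.*

*c. Let $\mathbf e_i$ be the $i$th unit vector. Suppose that $t\mapsto V(\mathbf 1_m+t\mathbf e_1-t\mathbf e_m)$ is differentiable at 0 for $2\le m\le k$. Then, for $\tau>\tau_1$, no inequality $c\,\mathcal E\le\mathcal E_\tau$ with $c>0$ holds universally.*

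By part a, a bound for an untruncated loss carries over unchanged to every level $\sigma\ge\psi(1)$. In the range of part b, $V_\tau$ is $\tau$ times the minimal conditional 0–1 risk. Tan and Zhang (2022) gave a general linear bound for losses with this property. Part b locates the range and gives the exact constant.

The next corollary shows that the range of Wu and Liu works for every convex loss that bounds the 0–1 loss. Among these losses, the Crammer–Singer loss has the smallest threshold and the weakest linear bound.

**Corollary 3.**

*a. Suppose that each $L_y$ is convex and that $L_y(\mathbf f)\ge1$ whenever $\min\mathbf g(\mathbf f,y)\le0$. Then, for $-1/(k-1)\le s\le0$,*

$$\{1+(k-2)s\}\,\mathcal E\le\mathcal E_{1-s}$$

*holds universally. The constant is optimal for the Crammer–Singer loss.*

*b. For the Weston–Watkins loss and $1\le\tau\le4$, the inequality $\mathcal E\le\mathcal E_\tau$ holds universally, and the constant 1 is optimal.*

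*c. The multinomial logistic loss $L_y=\log\sum_je^{f_j-f_y}$, truncated at $\tau$, has a universal linear bound if and only if $\tau\le\log4$. The optimal constant is then $\min(\tau,\log2)$.*

At $s=-1/(k-1)$, the truncated Crammer–Singer loss thus guarantees only $\mathcal E\le(k-1)\mathcal E_\tau$. The truncated Weston–Watkins loss guarantees $\mathcal E\le\mathcal E_\tau$ up to and including its threshold, and is inconsistent at every higher level.

## 4. DISCUSSION

We have shown that the effect of truncation on the consistency of a multicategory loss is described by a single number, computed from the untruncated loss. The shrinking range in (1) comes from using only the smallest margin. Other support vector machines tolerate a fixed truncation level for any number of classes.

Conditions (C1) and (C2) cannot simply be dropped. Take a triangle with $\|\mathbf v_2-\mathbf v_3\|=1$ and $\|\mathbf v_1-\mathbf v_2\|=\|\mathbf v_1-\mathbf v_3\|=10$, and let $L_y=\|\sum_j(f_j+1/3)\mathbf v_j-\mathbf v_y\|^2$ on the hyperplane $\sum_jf_j=0$. This loss is consistent, with minimizer $f_j=p_j-1/3$. Now let $\tau=1$ and $\mathbf p=(.4,.3,.3)$. The truncated risk is at least $.6$ wherever $L_1<1$. Its minimum is $.55$, attained only at the midpoint of $\mathbf v_2$ and $\mathbf v_3$, where class 1 has the lowest score.

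Our results concern the population risk over all measurable functions, and truncation of the total loss of an observation. Truncating the individual terms of a sum is a different operation. We also make no claim that the difference convex algorithm reaches a global minimizer, although the bounds of Section 3 apply to whatever function it returns.

## APPENDIX: PROOFS

### Preliminaries

We work with the set of loss vectors, following Tewari and Bartlett (2007). The exchange arguments below are standard (Zhang 2004; Wang and Scott 2023).

Let $K_\tau$ be the closure of $\{\mathbf L^\tau(\mathbf f):\mathbf f\in\mathcal F\}$ in $[0,\infty]^k$. It is compact and permutation invariant. With the convention $0\cdot\infty=0$, the map $\mathbf z\mapsto\mathbf p\cdot\mathbf z$ is continuous, so $V_\tau(\mathbf p)=\min_{\mathbf z\in K_\tau}\mathbf p\cdot\mathbf z<\infty$. We call a minimizer *optimal for* $\mathbf p$. The function $V_\tau$ is symmetric, nondecreasing, concave, and positively homogeneous, and $V_\tau\le V$.

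Write $\mathbf p'$ for $\mathbf p$ with its first two coordinates exchanged, and $\mathbf p_S$ for $\mathbf p$ with the coordinates outside $S$ set to 0. Put

$$M(\mathbf z)=\{i:z_i=\min_lz_l\},\qquad S(\mathbf z)=\{i:z_i<\tau\}.$$

**Lemma A.1.**

*a. If $\mathbf z$ is optimal for $\mathbf p$ and $p_i>p_j$, then $z_i\le z_j$.*

*b. The closure of $\{\mathbf L^\tau(\mathbf f):f_j=\max_if_i\}$ is $\{\mathbf z\in K_\tau:j\in M(\mathbf z)\}$. Hence $\mathbf L^\tau$ is not calibrated if and only if some $\mathbf z$ is optimal for a $\mathbf p$ that is nonconstant on $M(\mathbf z)$.*

*c. The set $N(\mathbf z)$ of vectors for which $\mathbf z$ is optimal is convex and is invariant under permutations that fix $\mathbf z$. If $\mathbf p\in N(\mathbf z)$ and $S=S(\mathbf z)$, then $\mathbf p_S\in N(\mathbf z)$ and $V_\tau(\mathbf p_S)=V(\mathbf p_S)$.*

*d. If $\mathbf p$ is nonincreasing and $p_2>0$, then $V_\tau(\mathbf p)=V(\mathbf p)$ if and only if $\theta(\mathbf p)\le\tau$.*

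*e. Suppose that $p_1>p_2$ and $V_\tau(\bar{\mathbf p})\le V_\tau(\mathbf p)$. If $\mathbf z$ is optimal for $\lambda\mathbf p+(1-\lambda)\mathbf p'$ for some $0<\lambda<1$, then $\mathbf z$ is optimal for $\mathbf p$ and $z_1=z_2$.*

*Proof.* a. Otherwise exchanging $z_i$ and $z_j$ would lower the risk.

b. One inclusion follows from (C2). For the other, let $\mathbf z=\lim_n\mathbf L^\tau(\mathbf f^n)$ and $j\in M(\mathbf z)$. Along a subsequence, a fixed class $i$ has the largest score. Then $z_i=z_j$, so exchanging $f^n_i$ and $f^n_j$ leaves the limit unchanged.

Thus (2) fails exactly when some optimal $\mathbf z$ has a class $j\in M(\mathbf z)$ with $p_j<\max_ip_i$. By part a, the most probable classes then also lie in $M(\mathbf z)$, so $\mathbf p$ is nonconstant there. Conversely, if $\mathbf p$ is nonconstant on $M(\mathbf z)$, then such a $j$ exists.

c. The first statement is immediate. If $\tau=\infty$, then $\mathbf p_S=\mathbf p$. If $\tau<\infty$, then for every $\mathbf y\in K_\tau$,

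$$\mathbf p_S\cdot(\mathbf y-\mathbf z)=\mathbf p\cdot(\mathbf y-\mathbf z)+\sum_{i\notin S}p_i(\tau-y_i)\ge0.$$

Finally, if $\mathbf L^\tau(\mathbf f^n)\to\mathbf z$, then the coordinates in $S$ are eventually untruncated. Hence $V(\mathbf p_S)\le\mathbf p_S\cdot\mathbf z=V_\tau(\mathbf p_S)$.

d. The case $\tau=\infty$ is trivial. For finite $\tau$, the claim follows from

$$V_\tau(\mathbf p)=\min_{1\le m\le k}\Big\{V(\mathbf p^{[m]})+\tau\sum_{i>m}p_i\Big\}.\tag{A.1}$$

Each term on the right is an upper bound for $V_\tau(\mathbf p)$. For the reverse inequality, permute $\mathbf f$ so that $\mathbf L(\mathbf f)$ is nondecreasing, which does not increase the truncated risk. If exactly $m\ge1$ losses are below $\tau$, the risk is at least the $m$th term. If none is, the risk is at least the first term, because $V(\mathbf p^{[1]})=0$.

e. On the segment from $\mathbf p$ to $\mathbf p'$, the function $V_\tau$ is concave and symmetric about $\bar{\mathbf p}$. The hypothesis therefore makes it constant there. Since $\mathbf p\cdot\mathbf z$ and $\mathbf p'\cdot\mathbf z$ are at least this constant and a strict convex combination of them equals it, both equal it. Their difference is $(p_1-p_2)(z_1-z_2)$. ∎

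### Proof of Theorem 1

Suppose that $\tau>\tau^*$, and choose $\mathbf p\in\mathcal B$ with $\theta(\mathbf p)<\tau$. By Lemma A.1d,

$$V_\tau(\bar{\mathbf p})\le V(\bar{\mathbf p})=V(\mathbf p)=V_\tau(\mathbf p).$$

Let $\mathbf z$ be optimal for $\bar{\mathbf p}$. By parts e and a of the lemma, $\mathbf z$ is optimal for $\mathbf p$ and $1,2\in M(\mathbf z)$. By part b, calibration fails at the normalization of $\mathbf p$, which has a unique largest coordinate. If the infimum at $\bar{\mathbf p}$ is attained, take $\mathbf z=\mathbf L^\tau(\mathbf f)$. Exchanging $f_2$ with the largest score leaves $\mathbf z$ unchanged and gives an exact minimizer at which class 2 has the largest score.

Conversely, suppose that $\mathbf L^\tau$ is not calibrated. We must show the strict inequality $\tau^*<\tau$. Call $(\mathbf p,\mathbf z)$ a *tied pair* if

$$\mathbf z\text{ is optimal for }\mathbf p,\qquad z_1=z_2,\qquad p_1>p_2>0,\qquad p_2\ge p_i\ \ (i\ge3).$$

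*Step 1: A tied pair exists.* Take $\mathbf z$ and $\mathbf p$ as in Lemma A.1b. Relabel the classes so that $1,2\in M(\mathbf z)$ and class 1 maximizes $p_i$ over $M(\mathbf z)$. Average $\mathbf p$ over the permutations of $M(\mathbf z)\setminus\{1\}$. This gives $\mathbf q\in N(\mathbf z)$ with $q_1>q_2=q_i$ for all $i\in M(\mathbf z)\setminus\{1\}$. For $i\notin M(\mathbf z)$, Lemma A.1a gives $q_i\le q_2$. Hence $((3\mathbf q+\mathbf q')/4,\mathbf z)$ is a tied pair.

*Step 2: Minimal support.* In a tied pair, $z_1=z_2=\min_iz_i$ by Lemma A.1a. This value is below $\tau$. That is clear for $\tau=\infty$, and for finite $\tau$ it follows from $V_\tau(\mathbf p)\le\tau\sum_{i>1}p_i$. By Lemma A.1c, $(\mathbf p_{S(\mathbf z)},\mathbf z)$ is then also a tied pair. Consequently, every tied pair in which $\mathbf p$ has the smallest possible number of positive coordinates satisfies

$$z_i<\tau\quad\text{whenever }p_i>0.\tag{A.2}$$

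Fix such a pair, and relabel classes $3,\dots,k$ so that $\mathbf p$ is nonincreasing. Put $\mathbf r=(3\mathbf p+\mathbf p')/4$. The vectors $\mathbf p$, $\mathbf r$, and $\bar{\mathbf r}=\bar{\mathbf p}$ lie in $N(\mathbf z)$, have the same support, and have the same inner product with $\mathbf z$. By (A.2) and Lemma A.1c, both $V$ and $V_\tau$ equal $\mathbf p\cdot\mathbf z$ at all three. Thus $\mathbf r\in\mathcal B$, and $\theta(\mathbf r)\le\tau$ by Lemma A.1d.

*Step 3: Strictness.* Suppose that $\theta(\mathbf r)=\tau$. Then $\tau<\infty$, and some $m$ with $r_{m+1}>0$ satisfies

$$V(\mathbf r^{[m]})+\tau\sum_{i>m}r_i=V(\mathbf r)=V_\tau(\mathbf r).$$

Let $\mathbf y\in K_\tau$ be optimal for $\mathbf r^{[m]}$. Then

$$V_\tau(\mathbf r)\le\mathbf r\cdot\mathbf y\le V(\mathbf r^{[m]})+\sum_{i>m}r_iy_i\le V_\tau(\mathbf r).$$

So $\mathbf y$ is optimal for $\mathbf r$, and $y_{m+1}=\tau$. By Lemma A.1e, $(\mathbf p,\mathbf y)$ is a tied pair. Its support is minimal and $p_{m+1}>0$, which contradicts (A.2) for this pair. Hence $\tau^*\le\theta(\mathbf r)<\tau$. ∎

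### Proof of Corollary 1

Let $\phi(q)$ be the infimum in (4), for $0\le q\le1$. It is concave and nonincreasing, with $\phi(0)=\ell(0)$ and $\phi(1)=0$. Since $\mathcal B$ and $\theta$ are scale invariant, we consider nonincreasing probability vectors $\mathbf p$.

We first use the reduction of Wu and Liu (2007a). If class $j$ has the largest score and leads by $u\ge0$, the risk is at least

$$p_j\ell(u)+(1-p_j)\ell(-u)\ge p_1\ell(u)+(1-p_1)\ell(-u).$$

Equality holds when $f_1-f_i=u$ for all $i>1$. Hence $V(\mathbf p)=\phi(p_1)$.

A concave nonincreasing function on $[0,1]$ can take a value twice only if that value is its maximum. So a vector with $p_1>p_2>0$ lies in $\mathcal B$ exactly when $\phi(p_1)=\ell(0)$. The possible values of $p_1$ fill $(1/k,1)$, so $\mathcal B$ is empty exactly when (4) holds. Otherwise $\mathcal B$ contains vectors with $p_1$ arbitrarily close to $1/k$.

For $\mathbf p\in\mathcal B$, put $P=p_1+\cdots+p_m$. Concavity of $\phi$ on $[p_1,1]$ gives

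$$V(\mathbf p^{[m]})=P\phi(p_1/P)\ge\ell(0)\frac{P-p_1}{1-p_1},$$

with equality at $m=1$. Therefore $\theta(\mathbf p)=\ell(0)/(1-p_1)$, and $\tau^*=k\ell(0)/(k-1)$.

If $\tau>\theta(\mathbf p)$, then $V_\tau(\mathbf p)=\ell(0)$, and this value is attained at $\mathbf f=\mathbf 0$. Finally, convexity of $\ell$ gives $\phi(1/2)=\ell(0)$, so (4) fails. ∎

### Proof of Theorem 2

If $\mathbf p$ is supported on the first $m$ classes, we may send the other scores to $-\infty$ and compute $V(\mathbf p)$ from $\Phi_m$. By convexity, averaging the scores of equally probable classes does not increase the risk. This gives $a_m=m\Phi_m(\mathbf 0)$.

Let $b=\min_mb_m$, and choose $r\in\{1,2\}$ to maximize $rb-a_r$. The definition of $b_m$ gives

$$mb-a_m\le rb-a_r\qquad(1\le m\le k),\tag{A.3}$$

with equality whenever $b_m=b$.

*Lower bound.* Let $\mathbf p\in\mathcal B$. If $p_3=0$, then $p_1\Phi_2(u)+p_2\Phi_2(-u)$ has a negative derivative at 0. This would give $V(\mathbf p)<(p_1+p_2)\Phi_2(0)=V(\bar{\mathbf p})$. So $p_3>0$, and the index $r$ is allowed in the maximum defining $\theta(\mathbf p)$.

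Write $\bar{\mathbf p}=\sum_{m\ge2}\lambda_m\mathbf 1_m$ with $\lambda_m\ge0$. Concavity, homogeneity, and symmetry of $V$ give

$$V(\mathbf p)=V(\bar{\mathbf p})\ge\sum_m\lambda_ma_m,\qquad V(\mathbf p^{[r]})\le a_r\sum_m\lambda_m,$$

where both sides of the last inequality vanish if $r=1$. By (A.3),

$$V(\mathbf p)-V(\mathbf p^{[r]})\ge b\sum_m\lambda_m(m-r)=b\sum_{i>r}\bar p_i\ge b\sum_{i>r}p_i.$$

Hence $\theta(\mathbf p)\ge b$.

*Upper bound.* Suppose that $b_m=b$ and that $\Phi_m$ is not differentiable at $\mathbf 0$. Let $\mathbf p=\mathbf 1_m+t\mathbf e_1$ with $t\ge0$. After averaging the scores of classes $2,\dots,m$, we have $V(\mathbf p)=\inf_uR_t(u)$ for the convex function

$$R_t(u)=(1+t)\Phi_m(u,\dots,u)+(m-1)\Phi_m(-u,0,\dots,0).$$

The function $R_0$ is minimized at 0, so monotonicity of $\Phi_m$ gives $R_t(u)\ge R_t(0)$ for $u\le0$.

The subdifferential $D=\partial\Phi_m(\mathbf 0)$ is compact and permutation invariant, and it has more than one point. Let $\mu=\min_{\mathbf d\in D}d_1$. Every coordinate of every $\mathbf d\in D$ is at least $\mu$, so

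$$R_0'(0+)=\max_{\mathbf d\in D}\sum_{i=1}^{m-1}(d_i-\mu)>0.$$

Thus $R_t'(0+)>0$ for small $t>0$, and $V(\mathbf p)=(m+t)\Phi_m(\mathbf 0)$. Equal scores give the same risk at $\bar{\mathbf p}$, while $V(\bar{\mathbf p})\ge V(\mathbf p)$ by concavity and symmetry. Hence $\mathbf p\in\mathcal B$.

For $l<m$ we have $V(\mathbf p^{[l]})\ge a_l$. Equality in (A.3) at $m$ gives $a_m-a_l\le(m-l)b$. Therefore $\theta(\mathbf p)\le b+t\Phi_m(\mathbf 0)$, and we let $t\downarrow0$. ∎

### Proof of Corollary 2 and Table 1

Here $\Phi(\mathbf u)=\max_\pi\sum_rw_r\ell(u_{\pi(r)})$, where $\pi$ ranges over permutations, so Theorem 2 applies. We have $\Phi_m(\mathbf u)=\sum_{r<m}w_r\ell(u_{(r)})$ and $a_m=mW_{m-1}$. The one-sided partial derivatives of $\Phi_m$ at $\mathbf 0$ are $\ell'(0)$ and $w_{m-1}\ell'(0)$. The formula therefore holds if $w_{m-1}<1$ for some minimizing $m$.

In the remaining case $\ell$ is the hinge loss, and a minimizing $m$ has $w_{m-1}=1$. Then $w_2=1$ and $\tau^*\ge b_m=m+1\ge4$, so it suffices to show that $\tau^*\le4$.

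Let $\mathbf p=(p_1,p_2,1,0,\dots,0)$ with $2\le p_2\le p_1\le p_2+1$. By rearrangement, we may assume that $u=f_1-f_2\ge0$ and $v=f_2-f_3\ge0$. The three-class risk is at least

$$p_1(1-u)+p_2(1+u)+2(1-v)+(2+u+2v)\ge p_1+p_2+4,$$

and it equals $p_1+p_2+4$ at $(u,v)=(0,1)$. So $\mathbf p=(2+t,2,1,0,\dots,0)$ lies in $\mathcal B$ for $0<t\le1$, with $V(\mathbf p)=8+t$. Since $V(\mathbf p^{[2]})\ge2a_2=4$, we get $\theta(\mathbf p)\le\max\{(8+t)/3,\,4+t\}$. Let $t\downarrow0$.

This also gives the first three rows of Table 1. For the last row, minimizing in each score separately gives, for a probability vector $\mathbf p$,

$$V(\mathbf p)=2\sum_j\min(p_j,1-p_j)=2\min\{1,\,2(1-\max_jp_j)\}.$$

This is twice the function $V$ of the Crammer–Singer loss, so (3) gives twice its threshold. ∎

### Proof of Proposition 1

We use the tangent-line reweighting familiar from robust estimation (see Wang 2020). Put $\rho(\infty)=\sup\rho$. The transformed loss satisfies (C1)–(C3), and by compactness the closure of its set of loss vectors is $\rho(K_\infty)$.

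Suppose that it is not calibrated. By Lemma A.1b, there are $\mathbf z\in K_\infty$, a vector $\mathbf p$, and classes $i,j$ with $p_i>p_j$, such that $\rho(\mathbf z)$ is optimal for $\mathbf p$ and $\rho(z_i)=\rho(z_j)=\min_l\rho(z_l)$. By (C3) and optimality, this minimum is below $\sup\rho$. Since $\rho$ is strictly increasing until it reaches its supremum, $z_i=z_j=\min_lz_l<\infty$.

If $z_i=0$, then $\mathbf z$ is optimal for $\mathbf e_i$ under $\mathbf L$. Otherwise let $d_l$ be the right derivative of $\rho$ at $z_l$, with $d_l=0$ if $z_l=\infty$. These numbers are finite, and $d_i=d_j>0$. For every $\mathbf f$,

$$0\le\sum_{l:\,p_l>0}p_l\{\rho(L_l(\mathbf f))-\rho(z_l)\}\le\sum_{l:\,z_l<\infty}p_ld_l\{L_l(\mathbf f)-z_l\}.$$

So $\mathbf z$ is optimal for $(p_ld_l)_l$ under $\mathbf L$. In either case $\mathbf z$ is optimal for a vector that is nonconstant on $M(\mathbf z)$, and so $\mathbf L$ is not calibrated. ∎

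### Proof of Theorem 3

By Jensen's inequality, it suffices to prove the bounds conditionally on $\mathbf X$. Fix a nonincreasing probability vector $\mathbf p$ and a score vector $\mathbf f$ with $f_j=\max_if_i$. Put $\epsilon=p_1-p_j$, which we may assume positive, and put $\Delta_\tau=\mathbf p\cdot\mathbf L^\tau(\mathbf f)-V_\tau(\mathbf p)$.

*Part a.* Let $S=\{i:L_i(\mathbf f)<\sigma\}$. If $S$ is nonempty, it contains $j$. If $|S|\le1$, then

$$\Delta_\sigma\ge\sigma(1-p_j)-\sigma(1-p_1)=\sigma\epsilon\ge\sigma\psi(\epsilon)/\psi(1).$$

Now let $|S|\ge2$. If $1\notin S$, exchange $f_1$ with $f_i$ for some $i\in S\setminus\{j\}$. This does not increase the risk, and $f_j$ remains a largest score. We may thus assume that $1,j\in S$. With $P=\sum_{i\in S}p_i$,

$$\mathbf p\cdot\mathbf L^\sigma(\mathbf f)=\mathbf p_S\cdot\mathbf L^\tau(\mathbf f)+\sigma(1-P),\qquad V_\sigma(\mathbf p)\le V_\tau(\mathbf p_S)+\sigma(1-P).$$

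Applying the assumed bound to the distribution $\mathbf p_S/P$ gives $\Delta_\sigma\ge P\psi(\epsilon/P)\ge\psi(\epsilon)$.

*Part b.* For the moment let $\tau$ be any finite level. Put $\gamma_i=(\tau-L_i(\mathbf f))_+$ and

$$G_m=\max_{1\le l\le m}(l\tau-a_l),\qquad D_m=\max_{0\le l\le m}\ l\Big(\tau-\frac{a_{l+1}}{l+1}\Big)\quad(m<k).$$

Any $l$ positive values among the $\gamma_i$ sum to at most $l\tau-a_l$. Hence $\sum_{i\le m}\gamma_i\le G_m$.

Suppose that $m<j$ and that exactly $l\ge1$ of $\gamma_1,\dots,\gamma_m$ are positive. Together with $\gamma_j$, which is the largest, they sum to at most $(l+1)\tau-a_{l+1}$. Without $\gamma_j$, they sum to at most $l/(l+1)$ times this amount. Hence $\sum_{i\le m}\gamma_i\le D_m$ for $m<j$.

Suppose now that some $\mathbf z^*\in K_\tau$ satisfies

$$\sum_{i\le m}(\tau-z_i^*)\ge G_m\qquad(1\le m\le k).\tag{A.4}$$

Write $\mathbf p=\sum_m\lambda_m\mathbf 1_m$, so that $\lambda_m\ge0$ and $\sum_{m<j}\lambda_m=\epsilon$. Comparing with $\mathbf z^*$ gives

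$$\Delta_\tau\ge\sum_m\lambda_m\Big(G_m-\sum_{i\le m}\gamma_i\Big)\ge\epsilon\min_{1\le m<k}(G_m-D_m).\tag{A.5}$$

If $\tau\le\tau_1$, then $G_m=\tau$ for all $m$. So (A.4) holds for any $\mathbf z^*\in K_\tau$ with $z_1^*=0$, and such a vector exists by (C3). The minimum in (A.5) is then $c(\tau)$. Also $(m-1)(\tau-a_m/m)\le(m-1)\tau/m$, which gives $c(\tau)\ge\tau/k$.

For optimality, let $m$ attain the maximum in $c(\tau)$, let $T$ be a set of $m$ classes containing $k$, and let $\delta>0$. Choose $\mathbf f$ with $\sum_{i\in T}L_i(\mathbf f)\le a_m+\delta$. By (C1) and (C2), we may give the $m$ largest scores to $T$. By convexity, we may then replace these scores by their average. Now $f_k$ is a largest score, and $L_i(\mathbf f)\le(a_m+\delta)/m$ for $i\in T$.

Take $\mathbf p=\mathbf 1_{k-1}/(k-1)$ and predict class $k$, so that $\epsilon=1/(k-1)$. By (A.1), $V_\tau(\mathbf 1_{k-1})=(k-2)\tau$. Therefore

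$$\Delta_\tau/\epsilon\le(m-1)(a_m+\delta)/m+(k-m)\tau-(k-2)\tau\le c(\tau)+\delta.$$

*Part c.* By part a, we may take $\tau$ finite. Let $m$ be the smallest index with $a_m<(m-1)\tau$. Then $m\ge2$, and $a_m-a_l<(m-l)\tau$ for all $l<m$. That is, $\theta(\mathbf 1_m)<\tau$.

Put $\mathbf p^t=\mathbf 1_m+t\mathbf e_1-t\mathbf e_m$. For $0<t<1$ and $l\le m$, we have $(1-t)a_l\le V((\mathbf p^t)^{[l]})\le(1+t)a_l$. So $\theta(\mathbf p^t)<\tau$ for small $t\ge0$. By symmetry, $V(\mathbf p^t)$ and $V_\tau(\mathbf p^t)$ are even in $t$. Lemma A.1d and differentiability now give

$$V_\tau(\mathbf p^t)=V(\mathbf p^t)=a_m+o(t)\qquad(t\to0).$$

Choose a nondecreasing $\mathbf z\in K_\tau$ that is optimal for $\mathbf 1_m$. Then $a_m+o(t)\le\mathbf p^t\cdot\mathbf z=a_m+t(z_1-z_m)$ for both signs of $t$. Hence $z_1=z_m$, and $m\in M(\mathbf z)$. By Lemma A.1b, for $t>0$ there are score vectors that predict class $m$ and have excess truncated risk $o(t)$ at $\mathbf p^t/m$. Their excess error is $2t/m$. ∎

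### Proof of Corollary 3

*Part a.* Averaging the first $m\ge2$ scores ties them, so $a_m\ge m$. Hence $\tau_1\ge k/(k-1)$, and $c(1-s)\ge1-s+(k-1)s$. For the Crammer–Singer loss $a_m=m$, so equality holds. Now apply Theorem 3b.

*Part b.* Here $a_m=m(m-1)$ and $\tau_1=2$, and Theorem 3b gives $c(\tau)=1$ for $1\le\tau\le2$.

For $2\le\tau\le4$, we have $G_1=\tau$ and $G_m=2\tau-2$ for $m\ge2$. For large $t$, the scores $(1,0,-t,\dots,-t)$, centered if necessary, give $\mathbf z^*=(0,2,\tau,\dots,\tau)$. This vector satisfies (A.4). Moreover, $G_1-D_1=1$, and for $m\ge2$,

$$G_m-D_m\ge2\tau-2-\tau^2/4\ge1.$$

So (A.5) proves the bound. For optimality, take $\mathbf p=\mathbf e_1$ and scores $(0,0,-t,\dots,-t)$ with $t\ge1$, and predict class 2. Both excess risks equal 1.

*Part c.* On probability vectors, $V$ is the Shannon entropy. So Theorem 3c applies, and $a_m=m\log m$. Since $m\log m/(m-1)$ increases with $m$, we have $\tau_1=\log4$. For $\tau\le\log4$, the terms with $m\ge4$ in the maximum defining $c(\tau)$ are nonpositive, and $2(\tau-\log3)\le\tau-\log2$. Hence $c(\tau)=\tau-(\tau-\log2)_+=\min(\tau,\log2)$. The loss is convex, so this constant is optimal. ∎
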